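# The Cost of Leaving the Human Bottleneck: A Sharp Law for Learning from Comparisons and Ground-Truth Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preference data leave an error floor that ground-truth checks can remove. We determine how many checks are needed. Suppose the human supplies a partial order on the responses to each prompt, with noise $\sigma$ and bias $\delta$, and the learner competes with a large class of $m$ policies. For every partial order, and for $\varepsilon$ above a constant multiple of $\delta$, the minimax number of checks for excess risk $\varepsilon$ is

$$\Theta\!\Big(\big(a_1+\sigma^2a_{\lceil1/\varepsilon\rceil}\big)\frac{\ln m}{\varepsilon^2}\Big),$$

where $a_k$ is the size of the largest union of $k$ antichains and the constants are absolute. Below a constant multiple of $\delta$ the cost becomes linear in the number of responses, and we determine it there too. This yields a tight decomposition of the error into noise, preference distortion and compression. For exact rankings we also find the minimax rate under every per-prompt budget. Zero checks leave a constant floor, one gives a cube-root rate, and two match full supervision up to an unavoidable logarithm. Finally, for a channel that imposes an arbitrary constraint on utilities, we find the exact floor that survives $o(m)$ checks.

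## I. Introduction

Post-training of language models draws on two kinds of feedback. People, or reward models that imitate them, say which of several responses is better. Verifiers, such as test suites or expert audits, measure how good one response actually is. The first kind is plentiful and incomplete. The second is often expensive.

Rodriguez Dominguez [1] argued that human feedback alone imposes an excess-risk floor, that the floor splits into noise, preference distortion and semantic compression, and that auxiliary signals can collapse it. There the positivity of the floor comes from a separation assumption, the split is not derived, and auxiliary information has no cost. This leaves the quantitative question open:

> *Given what humans have already said, how much ground truth does a learner need to approach the best policy?*

We answer it, up to absolute constants, for every format of comparison feedback. As an example, suppose humans rank many responses within each of $w$ groups. With $n$ prompts and $Q$ verifier calls, the minimax excess risk has order

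$$\underbrace{\delta}_{\text{preference}}+\underbrace{\Big(\frac{\sigma^2w\ln m}{Q}\Big)^{1/3}}_{\text{noise}}+\underbrace{\Big(\frac{w\ln m}{Q}\Big)^{1/2}}_{\text{compression}}+\underbrace{\Big(\frac{\ln m}{n}\Big)^{1/2}}_{\text{sampling}},\tag{1}$$

capped at one. We assume no parametric reward model, no link function and no coverage by a reference policy.

Our contributions are:

- Matching upper and lower bounds on prompts and verifier calls for every partial order (Theorem 1).
- The decomposition (1), with each term shown to be necessary (Corollary 1).
- The minimax rate for exact rankings under any cap on calls per prompt (Theorem 2).
- An exact formula for the floor of a general channel under verification (Theorem 3).

Section II reviews earlier work. Section III sets up the model and proves the main theorem. Section IV applies it to common feedback formats. Section V treats per-prompt budgets and general channels, and Section VI concludes.

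## II. Related Work

Zhao, Dai and Awasthi [2] showed that unlimited noiseless preferences can leave post-training far from optimal, and proposed adding a little cardinal feedback. Gölz, Haghtalab and Yang [3] quantified a related loss for heterogeneous annotators. We determine the cost of the remedy proposed in [2].

The closest results concern voting with value queries, where prompts play the role of voters. Amanatidis et al. [4] obtained a constant approximation with $O(\log^2m)$ queries per voter, and Ebadian and Shah [5] settled constant query budgets. A recent paper [6] obtains a factor $1+\varepsilon$ with $O(\log m)$ queries per voter for fixed $\varepsilon$. This matches the deterministic lower bound of Caragiannis and Fehrs [7], who also gave one-query mechanisms for i.i.d. utilities with a known law. Running the mechanism of [6] on sampled prompts uses order $\log^2m$ calls at fixed accuracy. We need order $\log m$, obtain the optimal dependence on accuracy, and allow partial, noisy and biased orders. The worst-case guarantees of [4]–[6] are multiplicative, so ours do not imply them. Comparisons have also been combined with ratings in regression [8] and preference optimization [9].

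With no comparisons, our problem is the pure-exploration form of bandits with expert advice. Our outer algorithm is the exponential-weights method of Auer et al. [10]. Our lower bounds plant one good policy among many, as in [11], [12]. Cube-root rates from a single threshold query are familiar in pricing [13] and in estimating distribution functions [14].

Our estimators borrow randomized multilevel debiasing [15], binary search on nearly sorted data [16], and the dyadic decomposition used in private counting [17]. Theorem 3 uses a one-sided, real-valued variant of the star number [18], and a leave-one-out argument in the spirit of [19]. The two halves of Theorem 1 meet through the min–max theorem of Greene and Kleitman [20].

## III. Formal Framework and the Verification Cost Theorem

### A. Latent Utility and the Human Channel

Let $\Pi$ be a class of $m\ge2$ policies, and put $L=\ln m$. A *feedback format* is a partial order $P=(Y,\succeq)$ with $N=|Y|\ge2$ elements. On each prompt the human places the policies' responses in $P$. This gives an *assignment* $y:\Pi\to Y$, and we refer to elements of $Y$ as responses. Each prompt also has a latent utility $u:Y\to[0,1]$. An *instance* is a joint law of $(y,u)$.

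**Assumption 1 (Imperfect comparisons).** For known $\sigma,\delta\in[0,1]$,

$$u=g+b+\xi,$$

where $g:Y\to[0,1]$ is order-preserving, $\|b\|_\infty\le\delta$, $\|\xi\|_\infty\le\sigma$ and $\mathbb E[\xi\mid y]=0$.

Here $g$ is the human's assessment, of which only the order is transmitted. The term $b$ is systematic distortion, and $\xi$ is error that averages out given the human's report. All three are random and may otherwise depend on one another arbitrarily. Write $\tau=\sigma+\delta$.

### B. Learners and Excess Risk

There are $n$ independent prompts $(y_i,u_i)$. The learner sees every $y_i$. A *call* $(i,\pi)$ reveals $u_i(y_i(\pi))$. The learner may randomize, adapt and revisit prompts, and must make at most $Q$ calls in expectation on every instance, where $Q$ is an integer. It then outputs $\hat\pi\in\Pi$. With $\mu(\pi)=\mathbb E\,u(y(\pi))$, the minimax excess risk is

$$\mathcal R(n,Q)=\inf_{\text{learners}}\ \sup_{\text{instances}}\Big(\max_\pi\mu(\pi)-\mathbb E\,\mu(\hat\pi)\Big).$$

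Throughout, $c$, $C$ and $m_0$ are positive absolute constants, with $c<1$, and $\asymp$ hides only such constants. Our lower bounds concern classes too large to test policy by policy.

**Assumption 2 (Large class).** $m\ge m_0$ and $Q+\ln(nN)\le m^{1/10}$.

### C. The Cost of Verification

Let $a_k$ be the largest size of a union of $k$ antichains of $P$. Thus $a_1$ is the width, $a_N=N$, and $a_{jk}\le ja_k$. Define

$$V_k=a_1+\tau^2a_k.$$

**Theorem 1 (Verification Cost).** For every $P$, $\sigma$, $\delta$ and $\varepsilon\in(0,1]$, the following hold under Assumption 1.

*(a) Achievability.* If $n\ge CL/\varepsilon^2$, then

$$Q\ge CV_{\lceil1/\varepsilon\rceil}\frac L{\varepsilon^2}\ \Longrightarrow\ \mathcal R(n,Q)\le\varepsilon+4\delta,\qquad Q\ge CV_N\frac L{\varepsilon^2}\ \Longrightarrow\ \mathcal R(n,Q)\le\varepsilon.$$

*(b) Converse.* If Assumption 2 holds and $\mathcal R(n,Q)\le\varepsilon\le c$, then

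$$n\ge c\frac L{\varepsilon^2}\qquad\text{and}\qquad Q\ge cV_{\lceil1/\varepsilon\rceil}\frac L{\varepsilon^2}.$$

If also $\varepsilon\le c\delta$, then $Q\ge cV_NL/\varepsilon^2$.

When $\delta\le\varepsilon$ we have $\delta^2a_{\lceil1/\varepsilon\rceil}\le2a_1$, which gives the formula in the abstract. The learner in (a) makes one pass over the prompts.

### D. Proof of Theorem 1(a)

The first lemma is the standard exponential-weights bound. An estimate must be nearly optimistic at every response, but needs to be accurate only on average under the learner's current distribution.

**Lemma 1.** Let $\eta>0$. Suppose that, given $y$ and a probability vector $p$ with support $y(\Pi)$, a procedure makes calls on one prompt and returns $X:y(\Pi)\to\mathbb R$ with $\eta X\le1$. Suppose that, conditionally on $y$,

$$\max_z\mathbb E[u(z)-X(z)]\le\Delta_1,\qquad \mathbb E\langle p,X-u\rangle\le\Delta_2,\qquad \mathbb E\langle p,X^2\rangle\le v.$$

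Then running it on $n$ prompts gives excess risk at most $\Delta_1+\Delta_2+\eta v+L/(\eta n)$.

*Proof.* Let $w_i(\pi)\propto\exp\big(\eta\sum_{j<i}X_j(y_j(\pi))\big)$. Obtain $X_i$ using the image $p_i$ of $w_i$ under $y_i$. Since $e^x\le1+x+x^2$ for $x\le1$, telescoping the logarithm of the normalizer gives, for every $\pi$,

$$\eta\sum_iX_i(y_i(\pi))-L\le\sum_i\big(\eta\langle p_i,X_i\rangle+\eta^2\langle p_i,X_i^2\rangle\big).$$

The weights $w_i$ are independent of $(y_i,u_i)$, so $\mathbb E\langle p_i,u_i\rangle=\mathbb E\langle w_i,\mu\rangle$. Take expectations and draw $\hat\pi$ from $\frac1n\sum_iw_i$. ∎

The main tool estimates a whole chain without bias. For an exact ranking its expected cost is constant, whatever the length of the chain.

**Lemma 2.** Let $z_1\succ\dots\succ z_\ell$ be a chain and $\rho$ a probability vector on it. Fix a utility $u$ within $\tau$ of an order-preserving $g$ with values in $[0,1]$. There is a procedure, knowing only $\rho$ and $\tau$, that makes at most $7(1+\tau^2\ell)$ calls in expectation and returns $X$ with

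$$\mathbb EX(z_j)=u(z_j),\qquad\sum_j\rho_j\operatorname{Var}X(z_j)\le C,\qquad|X(z_j)-u(z_j)|\le C\min\{\sqrt\ell,1/\tau\}.$$

*Proof.* **Cells.** Choose $J$ with $2\ell<2^J\le4\ell$. Split the cells $1,\dots,2^J-1$ into consecutive nonempty blocks $B_1,\dots,B_\ell$ with $|B_j|\ge\ell\rho_j$. This is possible because $\sum_j(\ell\rho_j+1)=2\ell$. For $i\in B_j$ put $U(i)=u(z_j)$ and $G(i)=g(z_j)$. Put $U(0)=G(0)=1$ and $G(2^J)=0$.

Consider the dyadic intervals $I=[i_0,i_1)\subseteq[0,2^J)$ of depths $d=0,\dots,J-1$. Write $i_*$ for the midpoint and $D_I=U(i_*)-U(i_0)$. Telescoping gives

$$U(i)=1+\sum_{I:\ i\in[i_*,i_1)}D_I.\tag{2}$$

**Search weights.** For $x\in[0,1)$, binary search starts at the root and moves to the right half exactly when $U(i_*)>x$. Let $\omega_I$ be the measure of the set of $x$ whose search visits $I$. These weights sum to one at each depth and do not increase along a path. Moreover, $\omega_I$ is determined by the values of $U$ at the midpoints of the strict ancestors of $I$.

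Since $G$ is nonincreasing, the search visits $I$ whenever $G(i_1)+\tau\le x<G(i_0)-\tau$. Hence

$$|D_I|\le G(i_0)-G(i_1)+2\tau\le\omega_I+4\tau.\tag{3}$$

**Procedure.** Put $t=1+\tau^2\ell$ and

$$\kappa_I=t\Big((3/4)^d\omega_I+2^{-(J+d)/2}\Big).$$

Draw one uniform $\zeta\in[0,1]$, and call the midpoint of every $I$ with $\kappa_I\ge\zeta$. Since $\kappa_I$ decreases along paths, this can be done from the root downward, and $D_I$ is then known for each such $I$. The expected number of calls is at most

$$\sum_I\kappa_I=t\sum_{d<J}\Big((3/4)^d+2^{(d-J)/2}\Big)\le7t.$$

Define $\hat U(i)$ by replacing $D_I$ in (2) with $D_I\mathbf 1\{\kappa_I\ge\zeta\}/\min\{1,\kappa_I\}$. Let $X(z_j)$ be the average of $\hat U$ over $B_j$. Both are unbiased.

**Error.** Write $\hat U-U=\sum_dE_d$, grouping terms by depth. An interval with $\kappa_I\ge1$ contributes nothing. Any other contributes a term of absolute value at most $|D_I|/\kappa_I$ and second moment at most $D_I^2/\kappa_I$. By (3),

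$$\frac{|D_I|}{\kappa_I}\le\frac{(4/3)^d+4\tau2^{(J+d)/2}}t,\qquad\frac{D_I^2}{\kappa_I}\le\frac{2(4/3)^d\omega_I+32\tau^22^{(J+d)/2}}t.$$

Sum the first bound over $d$, using $4/3<\sqrt2$. This gives $|\hat U-U|\le C(\sqrt\ell+\tau\ell)/t\le C'\sqrt{\ell/t}$, which implies the uniform bound.

The right half of a depth-$d$ interval contains a fraction $2^{-d-1}$ of the cells. So the second bound gives

$$2^{-J}\sum_i\mathbb E\,E_d(i)^2\le\frac{(2/3)^d+16\tau^22^{(J+d)/2}}t.$$

By Minkowski's inequality, $2^{-J}\sum_i\operatorname{Var}\hat U(i)\le C(1+\tau\sqrt\ell)^2/t\le2C$. Jensen's inequality within blocks and $\rho_j/|B_j|\le4\cdot2^{-J}$ finish the proof. ∎

We now prove part (a). Fix an integer $K\ge1$. The Greene–Kleitman theorem [20] states that

$$a_K=\min\sum_{\mathcal C}\min\{|\mathcal C|,K\},$$

where the minimum is over partitions of $P$ into chains $\mathcal C$. The case $K=1$ is Dilworth's theorem.

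Take an optimal partition. Keep its chains of length at least $K$, of which there are at most $a_K/K\le a_1$. Repartition the remaining elements into at most $a_1$ chains by Dilworth's theorem. The new partition has at most $2a_1$ chains and still satisfies $\sum_{\mathcal C}\min\{|\mathcal C|,K\}\le a_K$. Hence

$$\sum_{\mathcal C}\big(1+\tau^2\min\{|\mathcal C|,K\}\big)\le2V_K.\tag{4}$$

Given $y$ and $p$, delete the responses outside $y(\Pi)$. We assign each remaining response a representative $r(z)\succeq z$ in its own chain.

- In a chain with at most $K$ elements, let $r(z)=z$.
- In a longer chain, let $F(z)$ be the fraction of the chain's $p$-mass lying weakly above $z$. Group the elements by $\lceil KF(z)\rceil$, and let $r(z)$ be the top of its group.

A long chain has at most $K$ groups. Within each, the elements other than the top carry at most a fraction $1/K$ of the chain's mass. The oscillations of $g$ over the groups of a chain sum to at most one. Therefore

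$$g\circ r\ge g,\qquad\langle p,\,g\circ r-g\rangle\le1/K.\tag{5}$$

Apply Lemma 2 to the representatives of each chain, with $\rho$ the normalized image of $p$ under $r$. Set $X(z)=X(r(z))$. By (4), this costs at most $14V_K$ calls in expectation. The estimate is unbiased for $u\circ r$, and $r$ depends only on $y$ and $p$. So (5) and Assumption 1 give the conditions of Lemma 1 with

$$\Delta_1=2\delta,\qquad\Delta_2=2\delta+1/K,\qquad v=C,\qquad X\le1+C\min\{\sqrt K,1/\tau\}.$$

For the first claim take $K=2\lceil1/\varepsilon\rceil$ and $\eta=c\varepsilon$, and use only $\lceil CL/\varepsilon^2\rceil$ prompts.

For the second claim, if $\delta\le\varepsilon/8$, apply the first with $\varepsilon/2$. Otherwise take $K=N$. Then $r$ is the identity, so $\Delta_1=\Delta_2=0$. Also $1/\tau\le8/\varepsilon$, so $\eta=c\varepsilon$ is again admissible. ∎

### E. Proof of Theorem 1(b)

Fix $Z\subseteq Y$ with $|Z|\ge2$. Let $\mathbb P_0$ and $(\mathbb P_z)_{z\in Z}$ be laws of $u$. Assume that each coordinate of $u$ takes at most two values and that $\frac12\le d\mathbb P_z/d\mathbb P_0\le\frac32$. In the *instance planted at $\pi$*, the values $y(\pi')$ are independent and uniform on $Z$, and $u\sim\mathbb P_{y(\pi)}$.

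For a history $h$ of calls and answers on one prompt, define

$$f_h(z)=\frac{\mathbb P_z(\text{answers in }h)}{\mathbb P_0(\text{answers in }h)},\qquad A(h)=\frac1{|Z|}\sum_{z\in Z}f_h(z)^2.$$

The next lemma reduces the analysis of a fully adaptive learner to a single prompt.

**Lemma 3.** Let $\alpha,\beta\ge0$. Suppose every deterministic strategy for calling responses on one prompt ends in a history $h$, with $|h|$ calls, such that

$$\mathbb E_0\big[e^{-\beta|h|}A(h)\big]\le e^\alpha.$$

If Assumption 2 holds and $\alpha n+4\beta Q\le L/8$, then every learner identifies a uniformly random planted policy with probability at most $1/2$. If calls per prompt are capped, only strategies obeying the cap need be considered.

*Proof.* Stop the learner after $4Q$ calls. By Markov's inequality this loses at most $1/4$ in success probability. Fix its random seed. We may assume that no response is called twice on a prompt, and we pad the run to $4Q$ steps with idle steps.

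Record each call by its prompt, response and answer. Let $h_{i,t}$ be the history of prompt $i$ after $t$ steps, and put

$$\Lambda_t(\mathbf z)=\prod_{i=1}^nf_{h_{i,t}}(z_i),\qquad\mathbf z\in Z^n.$$

Let $\mathbf y_\pi=(y_i(\pi))_{i\le n}$. In the null experiment the assignments have the same law as before, and the $u_i\sim\mathbb P_0$ are independent of them. After $t$ steps, the experiment planted at $\pi$ has density $\Lambda_t(\mathbf y_\pi)$ with respect to the null.

Put $M=m^{1/4}$. One step multiplies $\Lambda_t$ by at most $3$. Changing measure at the first time it exceeds $M$, or at the end if it never does, bounds the success probability by

$$\frac Mm+3M\,\mathbb E_0\Big[\frac1m\sum_\pi\mathbf 1\big\{\max_t\Lambda_t(\mathbf y_\pi)>M\big\}\Big].\tag{6}$$

There are at most $(3nN)^{4Q}$ possible records. For each fixed record, the indicators in (6) are i.i.d. over $\pi$. By Markov's inequality their mean is at most $M^{-2}\sum_{t=1}^{4Q}\prod_iA(h_{i,t})$. By Hoeffding's maximal inequality, the largest excess of empirical mean over true mean, among all records, has expectation at most $\sqrt{2Q\ln(3nN)/m}$. In particular, this covers the record that actually occurs.

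It remains to bound $\mathbb E_0\prod_iA(h_{i,t})$. Let $W(h)$ be the maximum of $\mathbb E_0[e^{-\beta(|h'|-|h|)}A(h')\mid h]$ over strategies continuing $h$ to a final history $h'$. Then $W\ge A$ and $W(\varnothing)\le e^\alpha$. One further call increases $W$ in conditional expectation by a factor of at most $e^\beta$. Given the assignments, the prompts are independent under the null, and each step changes at most one history. So $e^{-\beta t}\prod_iW(h_{i,t})$ is a supermartingale, and

$$\mathbb E_0\prod_iA(h_{i,t})\le e^{\alpha n+4\beta Q}\le m^{1/8}.$$

Thus (6) is at most $m^{-3/4}+12Qm^{-1/8}+3m^{-1/4}\sqrt{2Q\ln(3nN)}$. This is at most $1/4$ under Assumption 2. ∎

We apply the lemma to one family of instances. Choose $Z'\subseteq Z$ with $|Z'|\ge|Z|/2$, a base function $g_0$ and an amplitude $H\ge18\varepsilon$. Put $\theta=9\varepsilon/H\le1/2$ and

$$u(z)=g_0(z)+He_z\mathbf 1\{z\in Z'\}.$$

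The $e_z$ are independent signs. They are uniform, except that under $\mathbb P_z$ the sign $e_z$ has mean $\theta$. The planted policy beats every other by

$$H\theta\,\frac{|Z'|}{|Z|}\Big(1-\frac1{|Z|}\Big)\ge\frac{9\varepsilon}4.$$

So whenever Lemma 3 applies and the instances satisfy Assumption 1, we have $\mathcal R(n,Q)>\varepsilon$.

Here $f_h(z)=1+\theta e_z$ if $z\in Z'$ has been called, and $f_h(z)=1$ otherwise. Hence $A\ge1/4$. A new call in $Z'$ raises $A$ by $\theta^2/|Z|$ in expectation, and other calls leave it unchanged. The single-prompt hypothesis therefore holds with $(\alpha,\beta)=(\theta^2,0)$, and also with $(\alpha,\beta)=(0,4\theta^2/|Z|)$. Consequently $\mathcal R(n,Q)\le\varepsilon$ forces

$$n\ge cH^2L/\varepsilon^2,\qquad Q\ge c|Z|H^2L/\varepsilon^2.\tag{7}$$

We make four choices of the parameters.

*Sampling.* Let $Z'$ consist of one maximal element, and let $Z$ contain one further element. Take $H=1/2$ and $g_0=\frac12\mathbf 1_{Z'}$. Then $u$ is order-preserving, and (7) gives $n,Q\ge cL/\varepsilon^2$.

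*Compression.* If $a_1\ge2$, let $Z=Z'$ be a largest antichain and $H=1/2$. Let $g_0$ equal $1/2$ on $Z$, $1$ strictly above any element of $Z$, and $0$ elsewhere. Again $u$ is order-preserving. Together with the previous case, this gives $Q\ge ca_1L/\varepsilon^2$.

*Noise.* Suppose $\sigma\ge72\varepsilon$. Put $k=\lfloor1/(18\varepsilon)\rfloor$, and let $Z=Z'$ be a largest union of $k$ antichains. For $z\in Y$, let $\operatorname{ht}(z)\le k$ be the size of a longest chain in $Z$ lying strictly below $z$. Take

$$g_0=\frac14+\frac{\operatorname{ht}}{2k},\qquad H=\frac\sigma4.$$

If $z\in Z$ and $z'\succ z$, then $g_0(z')-g_0(z)\ge1/(2k)\ge9\varepsilon$. So $g=\mathbb E[u\mid y]=g_0+9\varepsilon\mathbf 1_{\{y(\pi)\}}$ is order-preserving, and $\xi=u-g$ satisfies $\|\xi\|_\infty\le2H\le\sigma$. Since $a_{\lceil1/\varepsilon\rceil}\le Ca_k$, (7) gives $Q\ge c\sigma^2a_{\lceil1/\varepsilon\rceil}L/\varepsilon^2$.

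*Preference.* Suppose $\delta\ge72\varepsilon$. Take $Z=Z'=Y$, $g=g_0=1/2$ and $H=\tau/4$. Set

$$b(z)=\tfrac\delta4e_z+\tfrac\sigma4\mathbb E[e_z\mid y],\qquad\xi(z)=\tfrac\sigma4\big(e_z-\mathbb E[e_z\mid y]\big).$$

Then $\|b\|_\infty\le\delta/4+9\varepsilon\le\delta$ and $\|\xi\|_\infty\le\sigma$. So (7) gives $Q\ge c\tau^2NL/\varepsilon^2$.

Finally, if $\sigma<72\varepsilon$, then $\sigma^2a_{\lceil1/\varepsilon\rceil}\le Ca_1$, so the compression bound already covers this term. The same holds for $\delta$. Combining the cases proves (b). ∎

## IV. Instantiations Across Feedback Formats

Theorem 1 reduces the cost of a feedback format to counting antichains.

| Human feedback | $a_1$ | $a_k$ |
|---|---|---|
| None | $N$ | $N$ |
| A full ranking | $1$ | $\min\{k,N\}$ |
| $w$ separately ranked groups of size $\ell$ | $w$ | $w\min\{k,\ell\}$ |
| Grades with class sizes $N_1\ge N_2\ge\cdots$, unordered within a grade | $N_1$ | $N_1+\dots+N_k$ |
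| Subsets of a $d$-item checklist, ordered by inclusion | $\binom d{\lfloor d/2\rfloor}$ | sum of the $k$ largest $\binom dj$ [21] |

Without human input the cost is of order $NL/\varepsilon^2$. An exact ranking lowers it to $L/\varepsilon^2$, which is also the number of prompts needed when every response is verified. Given a ranking, one call is therefore worth a constant fraction of a fully verified prompt.

**Corollary 1 (Decomposition of the Error).** Let $Q\ge1$, and let $\Gamma$ be the sum in (1). Every format of width at most $w$ satisfies $\mathcal R(n,Q)\le C\min\{1,\Gamma\}$. If $P$ consists of $w$ mutually incomparable chains, each of length at least $Q$, and Assumption 2 holds, then

$$\mathcal R(n,Q)\asymp\min\{1,\Gamma\}.$$

*Proof.* For $\delta\le\varepsilon\le1$ we have $V_{\lceil1/\varepsilon\rceil}\le5w+4\sigma^2w/\varepsilon$. Theorem 1(a) with $\varepsilon=C\Gamma$ gives the upper bound, which is trivial if $C\Gamma>1$.

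For the lower bound, suppose $\mathcal R(n,Q)\le\varepsilon\le c$. Theorem 1(b) gives $n\ge cL/\varepsilon^2$ and $Q\ge cwL/\varepsilon^2\ge1/\varepsilon$. Hence $a_{\lceil1/\varepsilon\rceil}\ge w/\varepsilon$, and so $Q\ge c\sigma^2wL/\varepsilon^3$. If $\varepsilon\le c\delta$, the theorem would also give $Q\ge N/c>Q$. Thus each term of $\Gamma$ is at most $C\varepsilon$. ∎

The three sources of error proposed in [1] respond differently to verification. Compression decays as $Q^{-1/2}$ and noise as $Q^{-1/3}$. Preference distortion persists throughout this regime.

## V. Per-Prompt Budgets and General Channels

### A. Zero, One and Two Calls per Prompt

Lemma 2 occasionally spends many calls on one prompt. This may be impossible, for instance when each user will try only one or two responses. Let $\mathcal R_\lambda(n)$ be the minimax excess risk with at most $\lambda$ calls on each prompt.

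**Theorem 2 (Per-Prompt Budgets).** Let $P$ be a chain, $\sigma=\delta=0$ and $L\le n\le N$. Suppose Assumption 2 holds with $Q=\lambda n$. Then

$$\mathcal R_\lambda(n)\asymp\begin{cases}1,&\lambda=0,\\[2pt](L/n)^{1/3},&\lambda=1,\\[2pt]\sqrt{L/n}\,\Big(1+2^{-\lambda/2}\ln\big(1+\sqrt{n/L}\big)\Big),&\lambda\ge2.\end{cases}$$

*Proof.* Write $\nu=\sqrt{n/L}\ge1$.

**Upper bounds.** Use $\ell\le K$ representatives as in (5). An estimate that is unbiased on them satisfies Lemma 1 with $\Delta_1=0$ and $\Delta_2=1/K$. If $X\le1$ and $v\ge1$, the choice $\eta=1/(\nu\sqrt v)$ gives risk at most $1/K+2\sqrt v/\nu$.

For $\lambda=1$, call a uniformly random representative $z'$ and set $X(z)=1-\ell(1-u(z'))\mathbf 1\{r(z)=z'\}$. We may take $v=1+K$. Choose $K=\lceil\nu^{2/3}\rceil$.

For $\lambda\ge2$, use the cells of Lemma 2 and put $M=2^{\lambda-2}$. Give each depth-$d$ interval the probability $q_I=\min\{1,M2^{-d}/J\}$. These sum to at most $M$. Lay them end to end on the line and select those hit by a uniformly shifted integer lattice. This selects at most $M$ intervals, each with probability $q_I$.

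Independently draw $x$ uniformly from $[0,1)$, and let $T$ be the last cell with $U(T)>x$. The left halves of the selected intervals have at most $2M<2^\lambda$ endpoints. So a binary search with $\lambda$ calls determines which of these halves contain $T$.

Set $\hat U(i)=1$ for $i\le T$. For $i>T$, let $I$ be the unique interval with $T$ in its left half and $i$ in its right half, and set

$$\hat U(i)=1-\mathbf 1\{I\text{ is selected}\}/q_I.$$

This estimate can be computed from the search, is unbiased, and is at most one. At each depth only one interval contains $T$, so

$$2^{-J}\sum_i\mathbb E(1-\hat U(i))^2\le\sum_{d<J}2^{-d-1}\Big(1+\frac{J2^d}M\Big)\le1+\frac{J^2}M.$$

Averaging over blocks gives $v\le C(1+2^{-\lambda}\ln^2(4K))$. Choose $K=\lceil\nu\rceil$.

**Lower bounds.** Theorem 1(b) gives the case $\lambda=0$, and gives $\mathcal R_\lambda(n)\ge c/\nu$ for every $\lambda$. For the remaining terms we use Lemma 3 with $\beta=0$.

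Let $Z=\{1,\dots,K\}$ be the top $K=4R$ responses, numbered downward. Let $u(z)=\mathbf 1\{z\le T\}$ for a random $T\in\{0,\dots,K\}$. For $1\le t\le K$ put

$$\mathbb P_0(T\ge t)=\frac34-\frac t{2K},\qquad\mathbb P_z(T\ge t)=\mathbb P_0(T\ge t)+\frac{\Psi(t-z)}{8K}\mathbf 1\{R<z\le3R\}.$$

The bump $\Psi$ is $\mathbf 1_{\{0\}}$ when $\lambda=1$. When $\lambda\ge2$ it is

$$\Psi(j)=\sum_{i=|j|}^{R-1}\frac1{i+1/2}.$$

In both cases $\psi(j)=\Psi(j)-\Psi(j+1)$ is supported on $[-R,R-1]$, sums to zero, and satisfies $|\psi|\le2$. Every atom of $\mathbb P_0$ has mass at least $1/(2K)$. So the $\mathbb P_z$ are probability laws with densities in $[\frac12,\frac32]$. The planted policy beats every other by

$$\frac1{16K}\Big(\Psi(0)-\frac1K\sum_j\Psi(j)\Big).\tag{8}$$

A strategy with $\lambda$ calls partitions the values of $T$ into at most $2^\lambda$ intervals $S$, and

$$\mathbb E_0A-1=\frac1K\sum_z\sum_S\frac{(\mathbb P_z(S)-\mathbb P_0(S))^2}{\mathbb P_0(S)}.\tag{9}$$

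Let $\lambda=1$. An informative call gives two intervals, each of null mass at least $1/4$, and at most one $z$ changes their masses. So we may take $\alpha=1/(8K^3)$. With $R=\lceil\nu^{2/3}\rceil$ we have $\alpha n\le L/8$, and (8) is at least $c\nu^{-2/3}$.

Let $\lambda\ge2$. We may assume $2^{\lambda/2}\le\ln(1+\nu)$, since otherwise the bound $c/\nu$ suffices. Now $\psi(j)=1/(j+1/2)$ on its support, so

$$\Big|\sum_j\psi(j)e^{\mathrm ij\phi}\Big|=4\,\Big|\sum_{j=0}^{R-1}\frac{\sin((2j+1)\phi/2)}{2j+1}\Big|\le C.$$

Here we used the classical fact that the partial sums of $\sum_j\sin(j\phi)/j$ are uniformly bounded [22]. Parseval's identity gives

$$\sum_z\Big(\sum_{t\in S}\psi(t-z)\Big)^2\le C|S|.$$

Since $\mathbb P_0(S)\ge|S|/(2K)$, (9) allows $\alpha=C2^\lambda/K^2$. Choose $R=\lceil C'2^{\lambda/2}\nu\rceil$, with $C'\ge1$ large enough that $\alpha n\le L/8$. We have $\sum_j\Psi(j)=K/2$ and $\Psi(0)-1/2\ge\ln(1+R)$. Hence (8) is at least $c\,2^{-\lambda/2}\ln(1+\nu)/\nu$.

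In both cases $K\le C\nu^2=Cn/L\le N$ for $m\ge m_0$, so the construction fits in $P$. Lemma 3 finishes the proof. ∎

### B. The Floor of a General Channel

We now drop Assumptions 1 and 2. Let $Y$ be countable, and let a *channel* be any nonempty Borel set $\mathcal U\subseteq[0,1]^Y$. It lists the utilities compatible with the human's report. An instance is any law of $(y,u)$ with $u\in\mathcal U$.

An *$\varepsilon$-star of size $s$* consists of distinct responses $z_1,\dots,z_s$ and utilities $u_0,\dots,u_s\in\mathcal U$ such that, for each $j\ge1$,

$$u_j(z_j)>u_0(z_j)+\varepsilon,\qquad u_j(z_i)=u_0(z_i)\quad(i\ne j).$$

In words, any one of the responses could be better by $\varepsilon$ without the others showing it. Let $s(\varepsilon)$ be the supremum of the sizes of $\varepsilon$-stars, and put

$$\gamma(\mathcal U)=\inf\{\varepsilon>0:\ s(\varepsilon)<\infty\}.$$

**Theorem 3 (Exact Floor Under Verification).** If $m\to\infty$ with $\min\{n,Q\}/\ln m\to\infty$ and $Q/m\to0$, then $\mathcal R(n,Q)\to\gamma(\mathcal U)$.

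*Proof.* Fix $\varepsilon>\gamma(\mathcal U)$ and an integer $k\ge1$. On a prompt, call $k$ independent draws from $p$, and set

$$X(z)=\sup\{u'(z):\ u'\in\mathcal U\text{ agrees with }u\text{ on the draws}\}.$$

This is universally measurable, and $u\le X\le1$.

Among $k+1$ independent draws, say that one is *loose* if the estimate built from the other $k$ exceeds its utility by more than $\varepsilon$. The loose draws are distinct and form an $\varepsilon$-star with $u_0=u$. By exchangeability, the last draw is loose with probability at most $s(\varepsilon)/(k+1)$. Lemma 1, applied to $n'=\min\{n,\lfloor Q/k\rfloor\}$ prompts with $\eta=\sqrt{L/n'}$, gives for large $m$

$$\mathcal R(n,Q)\le\varepsilon+\frac{s(\varepsilon)}{k+1}+2\sqrt{L/n'}.$$

Let $m\to\infty$, then $k\to\infty$, then $\varepsilon\downarrow\gamma(\mathcal U)$.

Conversely, fix $0<\kappa<\varepsilon<\gamma(\mathcal U)$. By pigeonhole there is an $\varepsilon$-star of size $m$ on which $u_0$ varies by at most $\kappa$. Let policy $i$ always give response $z_i$, and let the utility always be $u_j$, for one uniformly random $j$. Policy $j$ beats every other by at least $\varepsilon-\kappa$.

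Until the learner calls $z_j$, its answers are those given by $u_0$. It exceeds $q=\lceil\sqrt{Qm}\rceil$ calls with probability at most $Q/q$. So it outputs $j$ with probability at most $Q/q+(q+1)/m\to0$. Let $\kappa\downarrow0$ and $\varepsilon\uparrow\gamma(\mathcal U)$. ∎

## VI. Discussion and Conclusion

Human comparisons cannot identify the best policy by themselves, but they determine how costly it is to find. The width of the order sets the price of compression, and its largest unions of antichains set the price of noise. The error that remains comes from responses that can be better than reported while no other response reveals it. Theorem 3 makes this exact: raising the budget from slightly more than $\ln m$ to $o(m)$ does not change the limiting floor.

The results have limits. The learner keeps a weight for every policy, so it is efficient in calls but not in computation. The lower bounds are worst-case over classes of size $m$, and structured classes may be easier. Noise must be centered given the human's report, and any other error counts toward $\delta$. Finally, Theorem 1 locates the transition at $\varepsilon\asymp\delta$ only up to constants. Attaining these rates with an optimization oracle for the policy class remains open.
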